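# Watermarks in Clay: The Quadratic Cost of Erasing a Watermark

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2024) showed that an attacker who can grade candidate outputs can erase a watermark by a random walk on the high-quality outputs. We ask whether a cleverer attacker could manage with far fewer grades. We settle this, up to logarithmic factors, when the high-quality outputs form a convex subset of $\mathbb R^d$.

First, we construct convex sets on which an attacker with $cd^2/\log d$ quality queries cannot find *any* high-quality output far from the one it was given, except with probability $e^{-\Omega(d)}$. This holds although almost all high-quality outputs are far from it. On the same sets, the random walk attack erases every distortion-free watermark with $O(d^2\log d)$ queries, so it is optimal up to a factor $O(\log^2 d)$. Second, we construct a watermark that withstands $cd^2/\log d$ quality queries combined with $cd/\log d$ independent responses of the model. Third, we give an attack that uses $\tilde O(d^2)$ queries on every convex set, starting from an interior point, with no mixing assumption. The lower bounds are unconditional and allow the attacker unlimited computation.

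## 1 Introduction

A watermark lets the operator of a generative model recognize its outputs. Zhang et al. (2024) distinguish two levels of protection:

- A **weak** watermark survives a prescribed class of edits, such as all edits of small Euclidean norm.
- A **strong** watermark survives everything a bounded attacker can do without losing quality.

Their argument against strong watermarks is a generic attack. The attacker perturbs the output at random, keeps the change if a *quality oracle* approves, and repeats until the walk has mixed. This takes $O(t_{\rm mix}/\epsilon_{\rm pert})$ queries, where $t_{\rm mix}$ is the mixing time and $\epsilon_{\rm pert}$ is the probability of approval.

Each query is a call to a reward model, a large model or a person, so the number of queries matters. The authors note that their attack is inefficient, and Harel-Canada et al. (2025) found that it mixes slowly in experiments. But a slow attack is not a security guarantee. A random walk learns nothing from its rejections. An attacker could instead fit a model of the oracle, choose its queries adaptively, or combine several responses. We show that there are settings in which all of this together saves at most logarithmic factors.

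**The setting in brief.** Outputs are vectors in $\mathbb R^d$, such as the latent codes of images. The oracle reports whether an output lies in a set $K$ of high-quality outputs, and $K$ is *convex*. This favors the attacker, because $K$ has no islands and any blend of good outputs is good. In our hard instances, an output of bounded norm is good if it meets $m=O(d)$ hidden linear criteria.

### 1.1 Theoretical Results

**Theorem 1 (Main results, informal).**

1. *The random walk attack is nearly optimal.* There are convex sets on which it erases every distortion-free watermark with $O(d^2\log d)$ queries, while every attacker needs $\Omega(d^2/\log d)$ queries just to move a small constant distance inside $K$. Below that budget, every distortion-free watermark that survives small Euclidean edits is strong against an attacker holding one response.
2. *Access to the model does not give a shortcut.* There is a convex set and a watermark whose erasure requires $\Omega(d^2/\log d)$ quality queries or $\Omega(d/\log d)$ independent responses. Up to logarithmic factors, either resource alone suffices.
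3. *Quadratic cost is the worst case.* If $K$ lies in a ball of radius $R$ and contains a ball of radius $r$ around the watermarked output, then $O(d^2\log^2(dR/r))$ queries erase every watermark.

The lower bounds are Theorems 2 and 3, and the attacks are in Section 5. The attack in part 3 is Algorithm 1. It forgets the key by computing a point that depends only on $K$.

> **Algorithm 1: Erasure without mixing**
>
> **Input:** a watermarked output $y$ with $B(y,r)\subseteq K$, and the quality oracle.
>
> 1. Let $K^-=\{x: x\pm\frac r2e_j\in K\text{ for all }j\in[d]\}$.
> 2. By a cutting-plane method, compute a close approximation $\tilde x$ to the point of $K^-$ of least norm.
> 3. Return a uniform point of $B(\tilde x,\,r/(2\sqrt d))$.

### 1.2 A Thought Experiment

Imagine a panel of $m$ reviewers. Reviewer $i$ holds a private Gaussian vector $a_i$ and approves $x$ if $\langle a_i,x\rangle$ is close to a target. The attacker holds an approved unit vector $y$ and wants a distant one.

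Moving far on the sphere shrinks the component along $y$, which pulls every measurement $\langle a_i,x\rangle$ toward zero. To compensate, the new component must correlate with
$$G=\sum_i\operatorname{sign}\langle a_i,y\rangle\;a_i^\perp ,$$
where $a_i^\perp$ is the part of $a_i$ orthogonal to $y$. The correlation required is of order $m$.

So although there are a great many distant approved points, each of them reveals something about the same vector $G$. That vector is divided among the reviewers. After hearing $F$ bits from them individually, the attacker can only achieve correlation of order $\sqrt F$. It therefore needs about $m^2$ bits.

## 2 Related Work

**Watermarks for generative models.** Kirchenbauer et al. (2023) bias the sampling of tokens. Distortion-free schemes (Kuditipudi et al., 2024) and undetectable schemes (Christ, Gunn and Zamir, 2024) preserve the output distribution. Our two detectors are classical. One compares the candidate with the original, as in the retrieval defense of Krishna et al. (2023). The other is the correlation test of spread-spectrum watermarking (Cox et al., 1997). Our contribution is their security against a quality oracle.

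**Limits of watermarking.** Herley (2002) argued that a watermark must cover all valuable variants of an object, including distant ones. Zhang et al. (2024) gave a way to find such variants, and we bound the cost of finding them. Francati et al. (2025) determine the fraction of corrupted symbols that a watermark can tolerate. Lee and Chang (2026) study attackers who query the detector. The evidence of Harel-Canada et al. (2025) is empirical and concerns random walks. We know of no earlier superlinear lower bound on the quality queries needed to erase a watermark on a convex set.

**Oracle lower bounds in convex geometry.** This is the closest technical work. Rademacher and Vempala (2008) proved an $\Omega(d^2/\log d)$ bound for volume estimation, and we use their device of revealing the first violated constraint. Vempala (2026) proved $\Omega(d^2/\log^2d)$ for linear optimization and uniform sampling. Kerger (2026) proved a nearly quadratic bound for deterministic minimization from exact values, using functions whose minimizer is governed by an average of hidden rows. Liu, Peng, Stepin and Tang (2026) proved a nearly cubic bound for isotropic rounding by hiding the centroid.

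In those problems the algorithm must produce a prescribed number, point or distribution. Erasure asks for less. A sampler is one possible eraser, but an eraser may return any good output that the detector misses. In Theorem 2 almost every feasible point would do. In Theorem 3 the attacker already holds many independent samples of the model, so sampling from it is trivial, yet erasure stays hard.

**Related settings.** Theorem 3 builds on fingerprinting and tracing arguments (Tardos, 2003; Dwork et al., 2015; Cai, Wang and Zhang, 2023). Christ, Gunn, Malkin and Raykova (2024) use a related idea to watermark model weights. Those arguments rely on the attacker's uncertainty about a hidden original. Our attacker can also query an oracle that depends on the original. We control the leakage with ideas from distributed estimation (Braverman et al., 2016; Barnes, Han and Özgür, 2020). Other borrowed tools are credited where they are used.

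## 3 Watermarking Schemes with a Convex Quality Set

### 3.1 Generative Models

We follow the definitions of Zhang et al., fixing one prompt and omitting it from the notation. A *model* $\mathsf M$ is then a sampler of outputs in $\mathbb R^d$. We work with exact real arithmetic. We write $B(x,r)$ for a closed Euclidean ball and $\gamma=N(0,I_d/d)$, so a sample of $\gamma$ has norm close to $1$.

**Definition 1 (Convex quality).** The quality function is $\mathsf Q=\mathbf 1_K$ for a closed convex set $K$ that contains the support of $\mathsf M$. A *quality query* evaluates $\mathsf Q$ at any point.

### 3.2 Watermarking Schemes

**Definition 2 (Scheme).** Given $\mathsf M$, a scheme produces a random key $\mathsf{sk}$, a watermarked model $\mathsf M_{\mathsf{sk}}$ and a detector $\mathsf{Detect}_{\mathsf{sk}}$.

- It has *false positive rate* $\epsilon_{\rm pos}$ if it accepts each fixed $x$ with probability at most $\epsilon_{\rm pos}$ over the key.
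- Its *false negative rate* is the probability of rejecting a response of $\mathsf M_{\mathsf{sk}}$.
- It is *distortion-free* if, over a random key, one response has the law of $\mathsf M$.
- It is *$k$-undetectable* if its first $k$ responses have the law of $k$ independent samples of $\mathsf M$. For this notion we let $\mathsf M_{\mathsf{sk}}$ keep a counter.

**Definition 3 (Erasure).** An attacker receives one or more watermarked responses and may make quality queries. It *succeeds* if it outputs $y'\in K$ with $\mathsf{Detect}_{\mathsf{sk}}(y')=0$.

As in Zhang et al., the attacker is generic: it learns about the instance only through its oracles. Our lower bounds draw the instance from a distribution known to the attacker, and bound the average probability of success.

## 4 Lower Bounds

### 4.1 Assumptions and Discussion

Our hard sets are cut out by *criteria* $(a_i,b_i)\in\mathbb R^d\times\mathbb R$, for $i\in[m]$. Criterion $i$ requires $\langle a_i,x\rangle$ to be within a public tolerance of $b_i$. The lower bounds allow richer feedback than pass or fail.

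**Definition 4 (Feedback cost).** An attacker has *feedback cost* $F$ if the following holds for every value of its coins and of the responses it is given. Its output is a function of a transcript $\tau$, which is a function of the criteria and takes at most $e^F$ values. Moreover, each level set of $\tau$ is a product set $S_1\times\dots\times S_m$, with one factor per criterion.

An attacker making $T$ quality queries has feedback cost $T\ln(m+1)$. To see this, answer each query with the index of the first violated criterion, or with "none". Each answer constrains the criteria separately, so the level sets remain product sets.

The same argument covers a graded score that is the minimum of $b$-bit scores assigned by the criteria. It also covers a $b$-bit critique that depends only on the query and the first violated criterion. In both cases the cost is $O(T(b+\log m))$.

### 4.2 Proof Overview of the Confinement Result

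We draw $y$ from a Gaussian and then draw random criteria that $y$ satisfies. Given the criteria, $y$ is an exact sample of the Gaussian restricted to $K$, which will be our model. Given $y$, the criteria are independent, and they stay independent given the transcript. Lemma 1 uses this to show that the attacker cannot point along the vector $G$ of Section 1.2. Lemma 3 shows that it must do so to move far.

For a tolerance $w$, let
$$K=\{x:\ \|x\|\le1+w,\ \ |\langle a_i,x\rangle-b_i|\le w\text{ for all }i\in[m]\}.\tag{1}$$
Let $K^+$ be the same set with $2w$ in place of $w$. It represents outputs of somewhat degraded quality. Let $\pi$ be $\gamma$ conditioned on $K$.

**Theorem 2 (Confinement).** Fix $\delta\in(0,1/5]$ and set $w=\delta^2/36$. There are $c,C>0$ such that, for all large $d$ and $\sqrt d\le m\le cd$, some distribution on sets of the form (1) has the following properties.

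1. For every $K$ in the family and every $x\in\mathbb R^d$, we have $\pi(B(x,\delta))\le e^{-d/2}$.
2. If an attacker receives $y\sim\pi$ and has feedback cost at most $cm^2$, then its output satisfies
$$\Pr\big[y'\in K^+\text{ and }\|y'-y\|>\delta\big]\le Ce^{-cm^2/d}.$$

**Corollary 1.** Take $m=\lfloor cd\rfloor$ and let $\mathsf M$ sample $\pi$. There is a distortion-free scheme with no false negatives and false positive rate $e^{-d/2}$, against which $c'd^2/\log d$ quality queries give success probability $e^{-\Omega(d)}$. Here $c'>0$ is a constant. The attacker may know the key and may query $\mathsf M_{\mathsf{sk}}$ without limit.

*Proof.* The key is one sample $y$ of $\mathsf M$. The watermarked model always returns $y$, and the detector accepts $B(y,\delta)$. Part 1 bounds the false positives and part 2 bounds the success probability. ∎

More generally, consider any distortion-free scheme for this model whose detector accepts all of $B(y,\delta)$ with probability $1-\beta$. By part 2, an attacker with one response and the same budget succeeds with probability at most $\beta+e^{-\Omega(d)}$. In this sense weak watermarks are strong.

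### 4.3 Proof Overview of the Tracing Result

The scheme of Corollary 1 repeats its response. If the model gives fresh responses, the attacker can average them, and convexity keeps the average in $K$. So a different argument is needed.

We hide a center $z$ in $K$ and let the responses be noisy copies of $z$. Every point of $K$ estimates $z$ far better than the prior does. A fingerprinting argument shows that the error of such an estimate must correlate with the noise in the attacker's sources. There are two sources, the criteria and the responses. Lemma 1 rules out the criteria. Hence the output correlates with the noise in the responses, and the detector tests for this.

**Theorem 3 (Tracing).** There are absolute constants $c,C>0$ such that, for all large $d$, some distribution on pairs $(K,\mathsf M)$ has the following properties. The set $K\subseteq B(0,C)$ is a polytope with $9d$ criteria, and every output $y$ of $\mathsf M$ satisfies $B(y,1/\sqrt d)\subseteq K$. For each $1\le k\le d$, put
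$$\beta=C\exp\!\big(-cd/(k\ln d)\big).$$
There is a detector, keyed by independent samples $y_1,\dots,y_k$ of $\mathsf M$, such that:

1. On every instance, its false positive rate is at most $\beta$, and it rejects each $y_j$ with probability at most $\beta$.
2. An attacker that receives $y_1,\dots,y_k$ and has feedback cost at most $cd^2$ succeeds with probability at most $\beta$.

Returning $y_1,\dots,y_k$ in cyclic order gives a $k$-undetectable scheme. Returning a uniformly random $y_j$ gives a stateless distortion-free scheme. In either case, unlimited queries to the watermarked model reveal nothing beyond $y_1,\dots,y_k$.

## 5 Matching Attacks

**The random walk.** Consider the public perturbation oracle
$$\mathsf P(x)=\sqrt{1-h^2}\,x+h\zeta,\qquad \zeta\sim\gamma,\quad h=w/(10^4m).$$
This is one forward step of a diffusion process. We run the attack of Zhang et al. with it: propose a perturbation, keep it if it lies in $K$, and stop after a fixed number of accepted steps.

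**Theorem 4.** For every $K$ in the family of Theorem 2, the walk of accepted steps has $\epsilon$-mixing time $O(m^2\log(d/\epsilon))$ from every starting point. Against every distortion-free scheme for $\pi$, the attack succeeds with probability at least $0.99-\epsilon_{\rm pos}$ using $O(m^2\log d)$ quality queries. The constants depend only on $\delta$.

Together with Theorem 2, this shows that the attack is optimal up to a factor $O(\log^2d)$ throughout the range $\sqrt d\ll m\le cd$.

**Arbitrary convex sets.** On a long, thin set, a walk with isotropic steps becomes slow. Algorithm 1 depends only logarithmically on the shape.

**Theorem 5.** Let $K\subseteq B(0,R)$ be closed and convex, and suppose that watermarked outputs satisfy $B(y,r)\subseteq K$. Given $r$, $R$ and $\epsilon\in(0,1/2)$, Algorithm 1 succeeds against every scheme with probability at least $1-\epsilon_{\rm pos}-\epsilon$. In expectation it takes polynomial time and makes $O(d^2\log^2(dR/(r\epsilon)))$ quality queries.

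Theorem 3 gives the lower bound $\Omega(d^2/\log d)$ under the same promise, with $R/r=O(\sqrt d)$.

**Averaging.** The number of responses in Theorem 3 is also nearly the largest possible.

**Proposition 1.** Fix $\epsilon>0$ and let $d$ be large. On the instances of Theorem 3, every $\lceil d/\epsilon^2\rceil$-undetectable watermark can be erased with probability at least $1-\epsilon_{\rm pos}-\epsilon$, using $\lceil d/\epsilon^2\rceil$ responses and no quality queries.

## 6 Concluding Remarks

On convex quality sets of polynomial aspect ratio, erasing a watermark takes $\tilde\Theta(d^2)$ quality queries in the worst case. The attack of Zhang et al. can be freed of its dependence on mixing, but the quadratic cost cannot be removed. On our first family their original attack is already optimal up to logarithmic factors.

Three questions remain. The first is to close the logarithmic gaps. The second is to prove an analogue for text under token-level edits. The third is to obtain Theorem 3 for a stateless scheme that is undetectable by all polynomial-time observers.

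# Appendices

## A Questions and Answers

**Do these results contradict the impossibility theorem?** No. Our watermarks withstand a specific polynomial number of queries, and Theorem 5 erases them with slightly more.

**Do the assumptions of Zhang et al. hold on the first family?** The quality oracle is exact, and the walk mixes from every starting point. Two things differ. Our output space is continuous. Also, $\mathsf P$ preserves quality with probability at least $0.999$ on average over the model's outputs, whereas they require a lower bound at every point. We do not claim such a bound at the corners of $K$, and so we prove Theorem 4 directly.

**Do the lower bounds apply to deployed reward models?** We do not claim this. The instances are constructed, and they limit what a generic attack can guarantee. The proofs use the fact that an output is judged by its worst criterion. They do not cover a score that adds up the criteria.

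## B Mathematical Background

We use the following standard facts.

**(F1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/(2L^2)}$. For $y\sim\gamma$ and $w\le1/2$, we have $\Pr[\,|\|y\|-1|>w]\le2e^{-w^2d/2}$.

**(F2)** (Davidson and Szarek, 2001.) Let $A$ be an $m\times d$ standard Gaussian matrix. Then $\Pr[\|A\|>\sqrt m+\sqrt d+s]\le e^{-s^2/2}$. If $m\ge d$, then $\Pr[s_{\min}(A)<\sqrt m-\sqrt d-s]\le e^{-s^2/2}$.

**(F3)** The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$.

**(F4)** (The Brascamp–Lieb and Talagrand inequalities; see Bobkov and Ledoux, 2000.) Let $\nu$ be $N(u,s^2I)$ conditioned on a convex set of positive volume. Then $\operatorname{Cov}(\nu)\preceq s^2I$, and $W_2(\nu',\nu)^2\le2s^2\,\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$.

**(F5)** (Lee, Sidford and Vempala, 2018, Theorems 14 and 15 of the arXiv version.) An *$\eta$-separation oracle* for a convex set $E$ takes a point $p$ and, with probability $1-\eta$, does one of two things. It correctly asserts that $\operatorname{dist}(p,E)\le\eta$, or it returns a unit vector $u$ with $\langle u,x\rangle\le\langle u,p\rangle+\eta$ for all $x$ such that $B(x,\eta)\subseteq E$. Suppose that $B(0,1/\kappa)\subseteq E\subseteq B(0,1)$ in $\mathbb R^n$.

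- One call to this oracle can be simulated with $O(n\log(n\kappa/\eta))$ membership queries.
- With probability $1-\epsilon$, one can find a point within $\epsilon$ of $E$ at which a given unit linear functional is at most $\epsilon$ above its minimum on $E$. This uses an expected $O(n\log(n\kappa/\epsilon))$ calls, with $\eta=(\epsilon/n\kappa)^{\Theta(1)}$.

Both procedures take expected polynomial time.

## C Proofs of the Lower Bounds

### C.1 The Attacker Cannot Point Along a Sum

**Lemma 1.** Let $m\le9d$ and $\epsilon\in(0,1]$, and let $\omega_1,\dots,\omega_m$ be independent. Suppose that $\omega_i$ determines a standard Gaussian vector $a_i$ in a fixed Euclidean space of dimension at most $d$, and a weight $\alpha_i\in[-1,1]$ independent of $a_i$. Put $G=\sum_i\alpha_ia_i$.

Let $\tau(\omega_1,\dots,\omega_m)$ take at most $e^F$ values, where $F\le\epsilon^2m^2/100$, and suppose that its level sets are product sets. Then for every vector-valued function $v(\tau)$ of norm at most $1$,
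$$\Pr[\langle v(\tau),G\rangle\ge\epsilon m]\le5e^{-t},\qquad\text{where } t=\frac{\epsilon^4m^2}{10^4d}.$$

*Proof.* Note that $t\le d$, that $t\le\epsilon^2m^2/100$, and that $\sqrt{dt}=\epsilon^2m/100$. Write $g_i=\alpha_ia_i$, $\mu_i=\mathbb E[g_i\mid\tau]$ and $\mu=\sum_i\mu_i$. Since the level sets are product sets, the $\omega_i$ are independent given $\tau$.

*Step 1: the diagonal terms of $\|\mu\|^2$.* This is the sub-Gaussian estimate used by Barnes, Han and Özgür (2020). Let $p_i$ be the probability of the $i$-th factor of the realized level set. The level set then has probability $p=\prod_ip_i$. For every vector $\theta$, Jensen's inequality gives
$$e^{\langle\theta,\mu_i\rangle}\le\mathbb E[e^{\langle\theta,g_i\rangle}\mid\tau]\le e^{\|\theta\|^2/2}/p_i .$$
Taking $\theta=\mu_i$ gives $\|\mu_i\|^2\le2\ln(1/p_i)$. The level sets with $p<e^{-F-t}$ have total probability at most $e^{-t}$. Outside them, $\sum_i\|\mu_i\|^2\le2(F+t)$.

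*Step 2: the cross terms.* Let $X=\sum_{i\ne j}\langle\mu_i,\mu_j\rangle$. We decouple using a uniformly random set $S\subseteq[m]$, and write $G_S=\sum_{i\in S}g_i$. By conditional independence,
$$X=4\,\mathbb E_S\,\mathbb E\big[\langle G_S,G_{S^c}\rangle\mid\tau\big].$$
Given $S$ and the weights, $G_S$ and $G_{S^c}$ are independent centered Gaussians with covariances $sI$ and $s'I$, where $ss'\le m^2/4$. For $\lambda=\sqrt{t/d}/m$, Jensen's inequality therefore gives
$$\mathbb Ee^{\lambda X/4}\le\mathbb Ee^{\lambda\langle G_S,G_{S^c}\rangle}\le(1-\lambda^2m^2/4)^{-d/2}\le e^{t/4}.$$
By Markov's inequality, $\Pr[X>5m\sqrt{dt}]\le e^{-t}$. Combining this with Step 1, except with probability $2e^{-t}$,
$$\|\mu\|^2\le2(F+t)+5m\sqrt{dt}\le0.09\,\epsilon^2m^2.\tag{2}$$

*Step 3: fluctuations around $\mu$.* Let $A$ have rows $a_i$, and put $N=\|A\|^2$ and $U=(\|A\|-4\sqrt d)_+$. By (F2), $\mathbb Ee^{U^2/4}\le2$. Since $N\le32d+2U^2$, we get $\mathbb Ee^{N/8}\le e^{5d}$. By Jensen's inequality the same bound holds with $\mathbb E[N\mid\tau]$ in place of $N$. So both quantities are at most $48d$, except with probability $2e^{-d}\le 2e^{-t}$.

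Put $X_i=\langle v(\tau),g_i\rangle$, so that $\sum_iX_i^2\le N$. We use a self-normalized bound in the style of Delyon (2009). The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. With conditional independence, it gives, for $\lambda'>0$,
$$\mathbb E\Big[\exp\Big(\lambda'\langle v,G\rangle-\tfrac{\lambda'^2}2\textstyle\sum_iX_i^2\Big)\,\Big|\,\tau\Big]\le\exp\Big(\lambda'\langle v,\mu\rangle+\tfrac{\lambda'^2}2\mathbb E[N\mid\tau]\Big).$$
Take $\lambda'=\sqrt{t/(48d)}$ and apply Markov's inequality. Except with probability $3e^{-t}$ in this step,
$$\langle v,G\rangle\le\|\mu\|+48\lambda'd+t/\lambda'\le\|\mu\|+14\sqrt{dt}.$$
By (2), the right side is at most $0.44\,\epsilon m$. ∎

### C.2 Proof of Theorem 2

We use a planted distribution, a standard device for random constraint satisfaction (see Achlioptas and Coja-Oghlan, 2008). Let $\gamma_0$ be $\gamma$ conditioned on $B(0,1+w)$. For large $d$ we have $\gamma_0\le2\gamma$. Draw, independently,
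$$y\sim\gamma_0,\qquad a_i\sim N(0,I_d),\qquad u_i\sim\mathrm{Unif}[-w,w],$$
and set $b_i=\langle a_i,y\rangle+u_i$. Let $A$ have rows $a_i$.

Given $A$, the pair $(y,b)$ has density $\gamma_0(y)(2w)^{-m}\mathbf 1[y\in K]$. Thus $b$ has density $\gamma_0(K)(2w)^{-m}$, and the law of $y$ given $(A,b)$ is exactly $\pi$.

Call $(A,b)$ *regular* if
$$\gamma(K)\ge e^{-d/2}\qquad\text{and}\qquad\Pr_{x\sim\pi}[\mathsf P(x)\notin K]\le10^{-3},\tag{3}$$
where $\mathsf P$ is the perturbation of Section 5.

**Lemma 2.** If $\sqrt d\le m\le d/(4\ln(25/w))$ and $d$ is large, then $(A,b)$ is regular with probability at least $1/2$.

*Proof.* Given $y$, the vector $Ay$ has law $N(0,\|y\|^2I_m)$. By (F1), $\|b\|\le4\sqrt m$ except with probability $e^{-m/2}$. Integrating the density of $b$ over this ball and using (F3),
$$\Pr\big[\gamma_0(K)<(w/25)^m,\ \|b\|\le4\sqrt m\big]\le\Big(\frac w{25}\cdot\frac{4\sqrt{2\pi e}}{2w}\Big)^m\le e^{-m}.$$
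So with probability $1-o(1)$ we have $\gamma(K)\ge\frac12(w/25)^m\ge\frac12e^{-d/4}\ge e^{-d/2}$.

Next let $x'=\mathsf P(y)$. The step $x'-y$ is independent of $(a_i,u_i)$, and $\mathbb E\|x'-y\|\le h^2(1+w)+h\le2h$. Since $u_i$ is uniform, $x'$ violates criterion $i$ with probability at most
$$\mathbb E|\langle a_i,x'-y\rangle|/(2w)\le h/w .$$
Since $\mathsf P$ preserves $\gamma$, the law of $x'$ is at most $2\gamma$. So $x'$ violates the norm constraint with probability $o(1)$. Hence $\Pr[x'\notin K]\le10^{-4}+o(1)$. By Markov's inequality, the second condition in (3) fails with probability at most $0.1+o(1)$. ∎

Put $\hat y=y/\|y\|$, $t_i=\langle a_i,\hat y\rangle$, $a_i^\perp=a_i-t_i\hat y$ and $G=\sum_i\operatorname{sign}(t_i)\,a_i^\perp$.

**Lemma 3.** Suppose that $\|y\|\ge1-w$ and $\sum_i|t_i|\ge m/2$. If $x\in K^+$ and $\langle x-y,G\rangle\le3wm$, then $\|x-y\|\le\delta$.

*Proof.* Let $v=x-y$. Since $x\in K^+$ and $y\in K$, we have $|\langle a_i,v\rangle|\le3w$ for each $i$. Therefore
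$$-3wm\le\sum_i\operatorname{sign}(t_i)\langle a_i,v\rangle=\langle v,\hat y\rangle\sum_i|t_i|+\langle v,G\rangle .$$
It follows that $-\langle v,\hat y\rangle\le12w$. Using $w\le1/900$,
$$\|v\|^2=\|x\|^2-\|y\|^2-2\langle v,y\rangle\le(1+2w)^2-(1-w)^2+24w(1+w)\le36w=\delta^2.\qquad∎$$

We now combine the lemmas. The distribution in Theorem 2 is the law of $(A,b)$ conditioned on regularity. This conditioning leaves the law of $y$ given $(A,b)$ unchanged. By Lemma 2, it at most doubles any probability.

*Part 1.* The density of $\gamma$ is at most $(d/2\pi)^{d/2}$. By (F3), $\gamma(B(x,\delta))\le(\delta\sqrt e)^d\le e^{-d}$. Dividing by $\gamma(K)\ge e^{-d/2}$ gives the claim.

*Part 2.* It suffices to work in the unconditioned experiment. By (F1), the two hypotheses on $y$ and $(t_i)$ in Lemma 3 fail with probability at most $4e^{-w^2d/2}+e^{-m/25}$.

Fix $y$ and the attacker's coins. The pairs $\omega_i=(a_i,u_i)$ are independent, and $\omega_i$ determines criterion $i$. So the transcript has product level sets in the $\omega_i$. The vector $a_i^\perp$ is a standard Gaussian in $y^\perp$, independent of $\operatorname{sign}(t_i)$.

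Let $v(\tau)$ be the projection of $(y'-y)/3$ onto $y^\perp$ if $\|y'-y\|\le3$, and zero otherwise. The first case applies whenever $y'\in K^+$. If $F\le w^2m^2/100$, then Lemma 1 with $\epsilon=w$ gives
$$\Pr\big[y'\in K^+\text{ and }\langle y'-y,G\rangle>3wm\big]\le5e^{-w^4m^2/(10^4d)}.$$
Outside these events, Lemma 3 shows that $y'\in K^+$ implies $\|y'-y\|\le\delta$. Since $m^2/d\le m\le d$, the total failure probability is at most $Ce^{-cm^2/d}$. ∎

### C.3 Proof of Theorem 3

**The instance.** Let $m=9d$, $D=10^5$ and $\sigma_0^2=1/(8\ln d)$. Let $\psi$ be the probability density proportional to $\operatorname{sech}u$ on $[-10,10]$. Draw, independently,
$$z\sim N(0,D^2I_d/d),\qquad a_i\sim N(0,I_d),\qquad u_i\sim\psi .$$
Set $b_i=\langle a_i,z\rangle+u_i$ and
$$K=\{x:\ |\langle a_i,x\rangle-b_i|\le20\text{ for all }i\}.$$
Condition on the event $\mathcal R$ that $\|z\|\le2D$ and all singular values of $A$ lie in $[\sqrt d,5\sqrt d]$. By (F1) and (F2), $\Pr[\mathcal R]\ge1/2$. On $\mathcal R$, every $x\in K$ satisfies
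$$|\langle a_i,x-z\rangle|\le30\text{ for all }i,\qquad\|x-z\|\le30\sqrt m/\sqrt d=90.\tag{4}$$
In particular $K\subseteq B(0,2D+90)$.

The model samples $y\sim N(z,\sigma_0^2I_d/d)$, conditioned on $|\langle a_i,y-z\rangle|\le5$ for all $i$. Such a $y$ meets every criterion with slack at least $5$. Since $\|a_i\|\le5\sqrt d$, we get $B(y,1/\sqrt d)\subseteq K$.

The conditioning in the model removes probability at most $2me^{-1/(2\sigma_0^2)}=18d^{-3}$. So for $k\le d$, the law of $k$ responses is at most twice the law of $k$ untruncated Gaussian samples. In the rest of this proof we use untruncated samples and absorb the factor $2$ into $C$.

**The detector.** Put $\sigma^2=\sigma_0^2/k$ and $\xi=\frac1k\sum_j(y_j-z)$, so that $\xi\sim N(0,\sigma^2I_d/d)$. The detector accepts $x$ if
$$\|x-z\|\le90\qquad\text{and}\qquad\langle x-z,\xi\rangle\ge\sigma^2/2 .$$
It reads $z$ from the description of the model, as the definition of Zhang et al. permits.

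*Part 1.* For fixed $x$ with $\|x-z\|\le90$, the statistic is a centered Gaussian of variance at most $8100\sigma^2/d$. So $x$ is accepted with probability at most $e^{-\sigma^2d/64800}$.

Now take $x=y_j$. Except with probability $e^{-\Omega(d)}$, we have $\frac34\sigma_0^2\le\|y_j-z\|^2\le2\sigma_0^2$. Given such a $y_j$, the statistic is at least $\frac34\sigma^2$ plus a centered Gaussian of variance at most $2k\sigma^4/d$. It falls below $\sigma^2/2$ with probability at most $e^{-d/(64k)}$.

*Part 2.* We drop the conditioning on $\mathcal R$, at the cost of another factor $2$, and fix the attacker's coins. Put $G=\sum_i\tanh(u_i)\,a_i$ and $\eta=\sigma^2/81000$. The next lemma holds regardless of the number of queries.

**Lemma 4.** Let $y'$ be any measurable function of the data $\Delta=(A,b,y_1,\dots,y_k)$. Let $\mathcal E$ be the event that
$$\mathcal R\text{ holds},\qquad y'\in K,\qquad\langle y'-z,\xi\rangle<\sigma^2/2,\qquad\langle y'-z,G\rangle<d/10 .$$
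Then $\Pr[\mathcal E]\le e^{-\eta d/4}$.

*Proof.* Let $f(z,\Delta)$ be the joint density. Let $\tilde f$ be the joint density obtained by replacing $\psi$ with the density proportional to $\operatorname{sech}u$ on $[-10-30\eta,\,10+30\eta]$. We push $z$ slightly away from $y'$. Put $v=\eta(z-y')$ and
$$\Lambda=(1+\eta)^d\,\frac{\tilde f(z+v,\Delta)}{f(z,\Delta)} .$$
For fixed $\Delta$, the map $z\mapsto z+v$ is an affine bijection with Jacobian $(1+\eta)^d$. Hence $\mathbb E\Lambda\le\int\tilde f=1$.

We bound $\ln\Lambda$ from below on $\mathcal E$. By (4), on this event $\|v\|\le90\eta$ and $|\langle a_i,v\rangle|\le30\eta$. There are four contributions.

1. *The Jacobian* contributes $d\ln(1+\eta)\ge0.99\,\eta d$.

2. *The prior on $z$* contributes
$$-\frac d{D^2}\Big(\langle z,v\rangle+\frac{\|v\|^2}2\Big)\ge-0.01\,\eta d .$$

3. *The responses* contribute
$$\frac d{\sigma^2}\Big(\langle\xi,v\rangle-\frac{\|v\|^2}2\Big)\ge-\frac{\eta d}2-\frac{4050\,\eta^2d}{\sigma^2}=-0.55\,\eta d .$$

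4. *The criteria.* The residual $u_i$ becomes $u_i-\langle a_i,v\rangle$, which lies in the widened interval. The normalizing constant of $\psi$ is at least $3$, and widening increases it by at most $120\eta e^{-10}$. Over $9d$ criteria, this costs at most $360e^{-10}\eta d\le0.02\,\eta d$. Since $(\ln\operatorname{sech})'=-\tanh$ and $(\ln\operatorname{sech})''\ge-1$, the remaining contribution is
$$\sum_i\ln\frac{\operatorname{sech}(u_i-\langle a_i,v\rangle)}{\operatorname{sech}u_i}\ge\langle v,G\rangle-\frac{m(30\eta)^2}2\ge-0.1\,\eta d-0.05\,\eta d .$$

Adding these gives $\ln\Lambda\ge0.26\,\eta d$ on $\mathcal E$. Markov's inequality completes the proof. ∎

It remains to bound the correlation with $G$. Fix $z$ and the responses, which are independent of the pairs $\omega_i=(a_i,u_i)$. The transcript has product level sets in the $\omega_i$. Let $v(\tau)=(y'-z)/90$ if $\|y'-z\|\le90$, and zero otherwise. Apply Lemma 1 with $\alpha_i=\tanh u_i$ and $\epsilon=1/8100$. For feedback cost at most $cd^2$, it gives
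$$\Pr\big[\|y'-z\|\le90\text{ and }\langle y'-z,G\rangle\ge d/10\big]\le5e^{-\Omega(d)} .$$
On $\mathcal R$, by (4), a successful attack falls either in this event or in $\mathcal E$. Restoring both factors of $2$, the success probability is at most $4(e^{-\eta d/4}+5e^{-\Omega(d)})$. Since $\eta=\Theta(1/(k\ln d))$, this proves Theorem 3. ∎

## D Analysis of the Attacks

All three proofs use an observation of Zhang et al.: an output drawn independently of the key is accepted with probability at most $\epsilon_{\rm pos}$.

### D.1 Proof of Theorem 4

The contraction argument follows the analysis of restricted Gaussian steps by Lee, Shen and Tian (2021). Put $\rho=\sqrt{1-h^2}$ and $s^2=h^2/d$. Let $\nu_u$ be $N(u,s^2I)$ conditioned on $K$. The walk of accepted steps has kernel $J(x,\cdot)=\nu_{\rho x}$. Since $\mathsf P$ is reversible with respect to $\gamma$, the kernel $J$ has a stationary law, with density proportional to $\Pr[\mathsf P(x)\in K]\,\pi(x)$.

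The measures $\nu_u$ form an exponential family with natural parameter $u/s^2$. By (F4), the Hessian of its log-partition function is at most $s^2I$. Hence
$$\mathrm{KL}(\nu_u\|\nu_{u'})\le\|u-u'\|^2/(2s^2).$$
By (F4) and Pinsker's inequality,
$$W_2(\nu_u,\nu_{u'})\le\|u-u'\|,\qquad\mathrm{TV}(\nu_u,\nu_{u'})\le\|u-u'\|/(2s).$$
Couple two walks using the first bound for $n-1$ steps and the second bound for the last step. Since $K$ has diameter at most $3$, for all $x,x'\in K$,
$$\mathrm{TV}\big(J^n(x,\cdot),J^n(x',\cdot)\big)\le\frac{3\rho^n}{2s}\le\frac{2\sqrt d}h\,e^{-nh^2/2}.$$
This gives the mixing time. Choose $n=O(m^2\log d)$ so that the right side is at most $10^{-3}$. The stationary law depends only on $K$ and $h$. So the $n$-th accepted point is detected with probability at most $\epsilon_{\rm pos}+10^{-3}$.

We let the attack give up after $2n$ proposals. The chain that stays in place on rejection is reversible with respect to $\pi$. Because the scheme is distortion-free, this chain starts from $\pi$ after averaging over the key. By (3), each proposal is then rejected with probability at most $10^{-3}$. By Markov's inequality, more than $n$ of the first $2n$ proposals are rejected with probability at most $2\cdot10^{-3}$. The attack thus succeeds with probability at least $0.997-\epsilon_{\rm pos}$. ∎

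### D.2 Proof of Theorem 5

Approximating a canonical value and then randomizing is a familiar route to replicability (Impagliazzo et al., 2022). The point here is that a canonical *interior* point can be found with nearly quadratically many queries.

Rescale so that $R=1$. The set $K^-$ is convex, and $B(y,r/2)\subseteq K^-\subseteq K$. Its point $x^*$ of least norm depends only on $K$ and $r$. Put $r'=r/(2\sqrt d)$. The convex hull of the points $x^*\pm\frac r2e_j$ contains $B(x^*,r')$, so this ball lies in $K$.

We find $x^*$ by minimizing $t$ over
$$E=\{(x,t):\ x\in K^-,\ \|x\|^2\le t\le3\}.$$
This set contains the ball of radius $r/2$ around $(y,2)$ and lies in the ball of radius $3$ around that point.

**Lemma 5.** For $\theta\in(0,1/8)$, one call to a $4\theta$-separation oracle for $E$ can be simulated with $O(d\log(d/(r\theta)))$ quality queries.

*Proof.* If the query $(x,t)$ violates $\|x\|^2\le t\le3$, separate it explicitly. Otherwise put $\bar x=(1-\theta)x+\theta y$, and test whether $\bar x\in K^-$ with $2d$ queries.

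If $\bar x\in K^-$, then $(1-\theta)(x,t)+\theta(y,2)\in E$. So the query is within $4\theta$ of $E$.

Otherwise we have found $q=\pm\frac r2e_j$ with $\bar x\notin K-q$. The convex set $K-q$ contains $B(y,r/2)$. Suppose that $x=p+g$ with $p\in K-q$ and $\|g\|\le\theta r/2$. Then
$$\bar x=(1-\theta)p+\theta\big(y+(1-\theta)g/\theta\big)\in K-q,$$
a contradiction. Hence $\operatorname{dist}(x+q,K)>\theta r/2$.

Call the $(\theta r/2)$-separation oracle for $K$ from (F5) at the point $x+q$, using $y$ as the center. Unless it fails, it must return a separating vector $u$. Then $(u,0)$ is a valid answer for $E$. Only one separation call for $K$ is made, so its cost adds to the $2d$ tests. ∎

By (F5) and Lemma 5, an expected $O(d^2\log^2(d/(r\epsilon')))$ queries yield, with probability $1-\epsilon'$, a point $(\tilde x,\tilde t)$ with two properties. It is within $\epsilon'$ of some $(x',t')\in E$, and $\tilde t\le\|x^*\|^2+\epsilon'$. Since $x^*$ is the projection of the origin onto $K^-$,
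$$\|x'-x^*\|^2\le\|x'\|^2-\|x^*\|^2\le2\epsilon'.$$
Take $\epsilon'=(\epsilon r'/(6d))^2$. Then $\|\tilde x-x^*\|\le3\sqrt{\epsilon'}=\epsilon r'/(2d)$. The uniform laws on $B(\tilde x,r')$ and $B(x^*,r')$ are then within total variation distance
$$1-(1-\epsilon/(2d))^d\le\epsilon/2 .$$
So for every key and every $y$, the output is within total variation distance $\epsilon$ of the uniform law on $B(x^*,r')$. That law is supported on $K$ and does not depend on the key. ∎

### D.3 Proof of Proposition 1

Take $k=\lceil d/\epsilon^2\rceil$ responses, let $\bar y$ be their mean, and output a sample of $N(\bar y,\sigma_0^2I_d/d)$. Given the key and the responses, Pinsker's inequality shows that this law is within total variation distance $\sqrt d\,\|\bar y-z\|/(2\sigma_0)$ of $N(z,\sigma_0^2I_d/d)$.

The responses are within total variation distance $18kd^{-3}=o(1)$ of independent untruncated samples. So the expected distance between the two Gaussians is at most
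$$\tfrac12\sqrt{d/k}+o(1)\le\epsilon/2+o(1).$$
The law $N(z,\sigma_0^2I_d/d)$ does not depend on the key and gives $K$ probability $1-o(1)$. The attack therefore succeeds with probability at least $1-\epsilon_{\rm pos}-\epsilon$ for large $d$. ∎
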